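# Cumulative Safety Guarantees for Output-Feedback Laws Designed on Logarithmically Many Posterior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian control from input–output data validates controllers on posterior samples. The resulting guarantees assume a plant drawn from the prior and exact samples, whose number grows with the inverse risk level. This article proves a cumulative guarantee without these requirements. A control law is certified by the median of its risks on $K$ sampled parameter values. For $N$ cycles of $H$ steps with $M$ input values, $K=O(H\log M+\log N)$ samples per cycle, of constant total-variation accuracy, cover all causal output-feedback laws, including laws trained on these samples. For input and output constraints and every plant in a model class of Bayesian complexity $\Gamma$, the number of violations is, with high probability, at most a factor close to one times the sum of the certificates, plus $O((\Gamma+\log N)^2)$. The square is necessary for this certificate, and the dependence of $K$ on $H\log M$ is optimal up to a logarithm. If the state is reset between cycles, $O((\Gamma+\log N)^2)$ sample sets suffice for the entire operation. Constraints on latent states are covered, at a slower rate, under a continuity condition that is verified for linearly sensed states under Gaussian noise.

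## 1. Introduction

Safe control of an unknown nonlinear system from input–output data must account for uncertainty in both the dynamics and the latent state. Lefringhausen, Daniels, Fink, and Hirche [1] represent this uncertainty by samples from particle Markov chain Monte Carlo (PMCMC) [2]. They optimize an input sequence on one set of samples and certify it on another. Four obstacles limit this approach:

1. **The prior must be correct.** The guarantee is an average over plants drawn from the prior, whereas an operator owns one fixed plant.
2. **The samples must be exact.** A sampling error comparable to the risk level $\alpha$ can invalidate the certificate.
3. **The samples are expensive.** Each validation needs at least of order $1/\alpha$ fresh samples. In the case study of [1], sampling takes 99 of 108 minutes.
4. **Feedback can overfit.** An output-feedback law can recognize a training sample from its measurements. Validation detects this but does not produce a better law, and [1] leaves the synthesis of such laws open.

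Scenario theory [3,4] bounds the risk of a design through its dimension or its number of support samples, and time-averaged versions exist for predictive control [5]. These bounds use samples from the true distribution, in a number proportional to $1/\alpha$. PAC-Bayesian bounds, such as [6], depend on a complexity measure of the controller class.

Unrestricted history-dependent laws have been studied in Bayesian reinforcement learning. Training on sampled plants can require a number of samples exponential in the horizon [7], and density estimation gives bounds exponential in the parameter dimension [8]. These results concern a single deployment, in which an overfitted law is never corrected by data.

Online learning instead bounds the total error over many rounds. The exact Bayesian mixture has a small cumulative prediction error under arbitrary feedback (see, e.g., [12]), but it integrates over the whole posterior. With a single posterior sample, general regret bounds grow with the number of available decisions [18]. The closest antecedent of our method is the halving algorithm [9] in the sampled form of Bshouty et al. [10]; see also [11]. There, a majority of randomly drawn consistent hypotheses predicts a deterministic label, and the sample size is logarithmic in the number of possible queries. In control, a query is a feedback law. There are infinitely many of these, and doubly exponentially many in $H$ even for finite outputs, so that argument gives no useful bound.

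This article addresses the four obstacles by applying the majority argument to the probability of each individual trajectory. The sample size then depends on the number of input sequences, and not on the number of feedback laws. We assume inputs of finite resolution and a prior that covers the model class with complexity $\Gamma$. The contributions are as follows:

(i) We prove that the median risk over $O(H\log M+\log N)$ approximate posterior samples is a valid cumulative certificate for every plant in the class and every design method. For input and output constraints, the additive error is $O((\Gamma+\log N)^2)$, without assumptions on stability, identifiability, or excitation. For latent constraints, it is determined by a modulus of continuity.

(ii) We show that optimizing over all output-feedback laws on these samples competes, up to the same errors, with every law that works on three quarters of the posterior. Two examples show that the additive error and, up to a logarithm, the dependence on $H\log M$ cannot be improved for this certificate.

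(iii) For systems that are reset between cycles and losses that are measured, we give an event-triggered scheme that calls the sampler only $O((\Gamma+\log N)^2)$ times in $N$ cycles.

The guarantees are cumulative, so an individual cycle may have a risk above its certificate. We count posterior samples of the parameter. Evaluating a law for a given parameter and optimizing over laws are separate computations, whose cost is not bounded here.

**Outline.** Section 2 formulates the problem, and Section 3 treats posterior sampling. Section 4 develops the certificate, Section 5 applies it to optimal control, and Section 6 presents the event-triggered scheme. Section 7 verifies the assumptions for systems with Gaussian noise, and Section 8 concludes.

**Notation.** We write $(a)_+=\max(a,0)$, $\mathbf 1\{\cdot\}$ for an indicator, and $p(\cdot)$ for densities. Logarithms are natural. All functions and design rules are measurable.

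## 2. Problem Formulation

As in [1], the system is

$$x_{t+1}=f_\theta(x_t,u_t,v_t),\qquad y_t=g_\theta(x_t,u_t)+w_t, \tag{1}$$

with latent state $x_t$, input $u_t\in\mathbb U$, output $y_t$, and parameter $\theta\in\Theta$. Given $\theta$, the initial state and all noise variables are independent, each noise sequence is identically distributed, and $w_t$ has density $p_{\mathcal W}(\cdot\mid\theta)$. The true parameter $\theta^*\in\Theta$ is fixed. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation under $\theta^*$, including the randomness of the controller.

The system runs for $N$ cycles of $H$ steps. Cycle $i\in\{0,\dots,N-1\}$ starts at $t_i=t_0+iH$, and $\mathbb D_i$ contains the inputs and outputs before $t_i$. The initial dataset $\mathbb D_0$ is generated by any causal input rule and may be empty. The state may carry over between cycles. If it is instead redrawn independently from $p(x_0\mid\theta)$ at each $t_i$, we call the system *episodic*.

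Within a cycle, we number the steps $0,\dots,H-1$ and call $z=(u_{0:H-1},y_{0:H-1})$ the *record*. A control law $\pi$ chooses $u_t$, possibly at random, from the earlier inputs and outputs.

**Assumption 1 (Input resolution).** There are a probability measure $m$ on $\mathbb U$ and a number $M\ge1$ such that, under each admissible law, the conditional distribution of $u_t$ given the past has a density $\pi_t\le M$ with respect to $m$.

If $\mathbb U$ has $M$ elements, every causal law is admissible, whatever its memory or parameterization. On a bounded box, laws with a uniform input dither are admissible. We set $A=M^H$.

A *loss* is a function $\varphi(u_{0:H-1},x_{0:H-1},y_{0:H-1})\in[0,1]$, such as the indicator of a constraint violation or a normalized cost. It is *measured* if it depends on the record only. The *risk* $\nu_\theta(\pi)$ is the expected loss for parameter $\theta$, with the first state of the cycle drawn from $p(x_{t_i}\mid\theta,\mathbb D_i)$. We suppress the cycle index and write $\nu^*=\nu_{\theta^*}$.

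The analysis separates the plant from the control law. For a record $z$, let

$$L_\theta(z)=\mathbb E\Big[\prod_{t=0}^{H-1}p_{\mathcal W}\big(y_t-g_\theta(x_t,u_t)\mid\theta\big)\Big],$$

where the states are driven by the fixed inputs in $z$. We identify a law with the measure $\pi(dz)=\prod_t\pi_t(u_t\mid\text{past})\,m(du_t)\,dy_t$. The closed-loop distribution of the record is then $L_\theta\,d\pi$. If $\pi_{\rm ref}$ draws all inputs independently from $m$, Assumption 1 gives

$$\pi(dz)\le A\,\pi_{\rm ref}(dz). \tag{2}$$

A *loss density* is a function $\ell_\theta(z)\ge0$ with $\int\ell_\theta\,d\pi=\nu_\theta(\pi)$ for all admissible $\pi$. One is obtained by inserting $\varphi$ into the expectation defining $L_\theta$. For a measured loss, we always take $\ell_\theta=\varphi L_\theta$. The squared Hellinger distance

$$d_\pi(\theta,\theta')=\int\big(\sqrt{L_\theta}-\sqrt{L_{\theta'}}\big)^2d\pi$$

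measures how well one cycle distinguishes two parameters.

Fix a relative tolerance $\varepsilon\in(0,1/4]$ and a confidence parameter $\beta\in(0,1)$. If two plants generate the same data but have different risks, no certificate is accurate for both. We quantify this effect as follows.

**Assumption 2 (Continuity of the loss).** There are loss densities and a concave non-decreasing function $\psi\ge0$ such that, in every cycle and for all $\theta,\theta'$ and admissible $\pi$,

$$\int\big((1-\varepsilon)\ell_\theta-\ell_{\theta'}\big)_+\,d\pi\le\psi\big(d_\pi(\theta,\theta')\big).$$

Every measured loss satisfies this assumption with $\psi(\delta)=\delta/\varepsilon$. Indeed, for $a\ge b\ge0$,

$$a-b\le2\sqrt a\,(\sqrt a-\sqrt b)\le\varepsilon a+(\sqrt a-\sqrt b)^2/\varepsilon. \tag{3}$$

Latent losses are treated in Section 7.

## 3. Posterior Sampling

Let $\mu$ be the prior, $\mu_i$ the parameter posterior given $\mathbb D_i$, and

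$$R_i(\theta)=\frac{p(\mathbb D_i\mid\theta)}{\int p(\mathbb D_i\mid\theta')\,\mu(d\theta')}$$

the density of $\mu_i$ with respect to $\mu$. The prior only needs to cover the model class.

**Assumption 3 (Prior coverage).** There is $\Gamma\ge0$ such that $\mathbb E_\theta[R_i(\theta)]\le e^\Gamma$ for all $\theta\in\Theta$, all $i\le N$, and all causal input rules, where $\mathbb E_\theta$ refers to data generated by $\theta$.

For a uniform prior on a finite class, one can take $\Gamma=\log|\Theta|$. Section 7 gives $\Gamma=O(n_\theta\log t_N)$ for a class with $n_\theta$ real parameters.

In this article, a *scenario* is a parameter value $\theta^{[k]}$ returned by the sampler.

**Assumption 4 (Approximate samples).** Conditional on the data and on all earlier random choices of the controller, each scenario drawn in cycle $i$ has a distribution within total-variation distance $\gamma=\varepsilon/30$ of $\mu_i$.

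The required accuracy depends neither on the risk level nor on $N$, and successive scenarios may be dependent. Throughout, we set

$$G=2\Gamma+2\log\frac{2(N+1)}{\beta}. \tag{4}$$

We first bound how long the posterior can disagree with the true plant. For later use, the bound is stated for blocks of cycles. Let $\mathcal F_i$ contain $\mathbb D_i$ and all random choices of the controller up to the selection of the law $\pi_i$ for cycle $i$. Let $0=i_0\le i_1\le\dots\le i_N=N$ be stopping times. For the block $i_j\le i<i_{j+1}$, with records $z_i$, define

$$X_j(\theta)=\prod_{i_j\le i<i_{j+1}}\frac{L_\theta(z_i)}{L_{\theta^*}(z_i)},\qquad d_j(\theta)=2-2\,\mathbb E^*\Big[\sqrt{X_j(\theta)}\,\Big|\,\mathcal F_{i_j}\Big].$$

Then $\mathbb E^*[X_j\mid\mathcal F_{i_j}]\le1$ and $0\le d_j\le2$. An empty block has $d_j=0$. A block consisting of cycle $i$ alone has $d_j(\theta)=d_{\pi_i}(\theta^*,\theta)$.

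**Lemma 1 (Total disagreement).** Under Assumption 3, with probability at least $1-3\beta$,

$$\sum_j\int d_j(\theta)\,\mu_{i_j}(d\theta)\le3G^2 .$$

*Proof.* We use the fractional-likelihood technique of [13,14], with an exponent so close to one that the result transfers to the ordinary posterior. Let $\eta=1-1/G$. Since $G\ge2\log4$, we have $\eta\in[1/2,1)$. Define

$$Z_i=\int\Big(\frac{R_i(\theta)}{R_i(\theta^*)}\Big)^{\eta}\mu(d\theta),$$

and let $\bar\mu_i$ be the probability measure proportional to $R_i^\eta\,\mu$.

The weighted arithmetic–geometric mean inequality gives $X^\eta\le(2\eta-1)X+(2-2\eta)\sqrt X$. Hence $\mathbb E^*[X_j^\eta\mid\mathcal F_{i_j}]\le1-d_j/G$. With $\bar d_j=\int d_j\,d\bar\mu_{i_j}$, it follows that

$$\mathbb E^*[Z_{i_{j+1}}\mid\mathcal F_{i_j}]\le Z_{i_j}e^{-\bar d_j/G}.$$

Since $\mathbb E^*Z_0\le1$, Markov's inequality shows that, with probability at least $1-\beta$,

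$$\sum_j\bar d_j\le G\log\frac1{\beta Z_N}. \tag{5}$$

Next, let $T_i=\mu_i(R_i>e^G)$, and let $\mathbb E_\mu$ refer to data generated by a parameter drawn from $\mu$. Assumption 3 gives $\mathbb E_\mu T_i\le e^{\Gamma-G}$ and $\mathbb E_\mu[R_i(\theta^*)^2]=\mathbb E^*R_i(\theta^*)\le e^\Gamma$. By the Cauchy–Schwarz inequality and $T_i\le1$,

$$\mathbb E^*T_i=\mathbb E_\mu[R_i(\theta^*)T_i]\le e^{\Gamma-G/2}=\frac{\beta}{2(N+1)} .$$

Thus, with probability at least $1-2\beta$, both $\sum_{i=0}^NT_i\le1/2$ and $R_N(\theta^*)\le e^\Gamma/\beta$ hold. On this event,

$$Z_N=R_N(\theta^*)^{-\eta}\int R_N^{-1/G}\,d\mu_N\ge\frac{\beta e^{-\Gamma}}{2e},$$

so (5) yields $\sum_j\bar d_j\le G\big(\Gamma+2\log(1/\beta)+\log(2e)\big)\le G^2$.

Finally, Jensen's inequality gives $d\mu_i/d\bar\mu_i=R_i^{1/G}\int R_i^\eta\,d\mu\le R_i^{1/G}$. This is at most $e$ on the set $\{R_i\le e^G\}$. Therefore

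$$\sum_j\int d_j\,d\mu_{i_j}\le e\sum_j\bar d_j+2\sum_iT_i\le eG^2+1\le3G^2 .\qquad\blacksquare$$

## 4. Majority Certification of Control Laws

In each cycle, we draw

$$K\ge\frac2\varepsilon\Big(H\log M+\log\frac{N^2}{\beta}\Big) \tag{6}$$

scenarios. The *certificate* $\tilde\nu(\pi)$ of a law is the $\lceil K/2\rceil$th smallest of the risks $\nu_{\theta^{[1]}}(\pi),\dots,\nu_{\theta^{[K]}}(\pi)$. Thus $\tilde\nu(\pi)\le\alpha$ means that at least half of the scenarios satisfy the chance constraint at level $\alpha$. Each of these risks concerns a system with known parameter, and replacing them by upper bounds preserves the results of this section.

To relate the certificate to the true risk, define the pointwise posterior quantile and its deficit,

$$q(z)=\inf\{s:\mu_i(\ell_\theta(z)\le s)\ge\gamma\},\qquad D(z)=\big((1-\varepsilon)\ell_{\theta^*}(z)-q(z)\big)_+ .$$

These functions do not depend on the scenarios and are used only in the analysis. They satisfy

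$$\mu_i\big(\ell_\theta(z)<q(z)\big)\le\gamma\le\mu_i\big(\ell_\theta(z)\le q(z)\big), \tag{7}$$

$$D(z)\,\mathbf 1\{\ell_\theta(z)\le q(z)\}\le\big((1-\varepsilon)\ell_{\theta^*}(z)-\ell_\theta(z)\big)_+ . \tag{8}$$

**Lemma 2 (Uniform majority bound).** Let Assumptions 1 and 4 and (6) hold. Conditional on everything before the draw, with probability at least $1-\beta/N$, all admissible laws simultaneously satisfy

$$(1-\varepsilon)^2\nu^*(\pi)\le\tilde\nu(\pi)+\int D\,d\pi+\frac1N . \tag{9}$$

*Proof.* Let $r=\lceil\varepsilon K/2\rceil$. Let $\mathcal B$ be the random set of records $z$ for which at least $r$ scenarios have $\ell_{\theta^{[k]}}(z)<q(z)$. For fixed $z$, each scenario has this property with conditional probability at most $2\gamma$, by (7) and Assumption 4. A union bound over sets of $r$ scenarios gives

$$\mathbb P^*(z\in\mathcal B)\le\binom Kr(2\gamma)^r\le\Big(\frac{2e\gamma K}{r}\Big)^r\le\Big(\frac{2e}{15}\Big)^r\le e^{-r}\le\frac{\beta}{AN^2}.$$

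Put $W=A\int_{\mathcal B}\ell_{\theta^*}\,d\pi_{\rm ref}$. Since $\int\ell_{\theta^*}\,d\pi_{\rm ref}\le1$, Fubini's theorem gives $\mathbb E^*W\le\beta/N^2$. Hence $W\le1/N$ with probability at least $1-\beta/N$. On this event, (2) implies $\int_{\mathcal B}\ell_{\theta^*}\,d\pi\le1/N$ for every admissible law.

Now take any admissible $\pi$, and let $\mathcal S$ index the $\lceil K/2\rceil$ scenarios with the smallest risks under $\pi$. For $z\notin\mathcal B$, fewer than $\varepsilon K/2\le\varepsilon|\mathcal S|$ scenarios lie below $q(z)$. Whatever the set $\mathcal S$,

$$\frac1{|\mathcal S|}\sum_{k\in\mathcal S}\ell_{\theta^{[k]}}(z)\ge(1-\varepsilon)q(z)\ge(1-\varepsilon)^2\ell_{\theta^*}(z)-D(z).$$

Integrate over $z\notin\mathcal B$ with respect to $\pi$. The left side contributes at most $\tilde\nu(\pi)$. Adding the bound on $\mathcal B$ proves (9). $\blacksquare$

The proof uses neither a covering of the laws nor a covering of the outputs. A law can still overfit, but only by making $\int D\,d\pi$ large. By (7) and (8), the posterior then disagrees with the true plant under this very law. Applying the law exposes that disagreement, and Lemma 1 limits its total.

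**Theorem 1 (Cumulative guarantee).** Let Assumptions 1–4 and (6) hold, with new scenarios in every cycle. Let the admissible laws $\pi_i$ be chosen from the data and the scenarios by any rule, and set

$$E_\psi=\frac{30N}{\varepsilon}\,\psi\Big(\frac{3G^2}{N}\Big)+1 .$$

For every $\theta^*\in\Theta$, with probability at least $1-4\beta$,

$$(1-\varepsilon)^2\sum_{i<n}\nu^*(\pi_i)\le\sum_{i<n}\tilde\nu(\pi_i)+E_\psi\qquad\text{for all }n\le N. \tag{10}$$

If the loss is measured, then with probability at least $1-5\beta$ the realized losses satisfy

$$(1-\varepsilon)^3\sum_{i<n}\varphi(z_i)\le\sum_{i<n}\tilde\nu(\pi_i)+\frac{91G^2}{\varepsilon^2}\qquad\text{for all }n\le N. \tag{11}$$

*Proof.* With probability at least $1-\beta$, inequality (9) holds in all cycles. Let $D_i$ be the deficit in cycle $i$. Integrating (8) over $\mu_i$ and $\pi_i$, and using (7) and Assumption 2, gives

$$\gamma\int D_i\,d\pi_i\le\int\psi\big(d_{\pi_i}(\theta^*,\theta)\big)\,\mu_i(d\theta).$$

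Apply Lemma 1 with one cycle per block. By Jensen's inequality, the sum of the right side over all cycles is at most $N\psi(3G^2/N)$. Summing (9) proves (10).

For a measured loss, convexity gives $\mathbb E^*[(1+\varepsilon)^{\varphi(z_i)}\mid\mathcal F_i]\le e^{\varepsilon\nu^*(\pi_i)}$. The maximal inequality for non-negative supermartingales, together with $\log(1+\varepsilon)\ge\varepsilon(1-\varepsilon)$, shows that with probability at least $1-\beta$,

$$(1-\varepsilon)\sum_{i<n}\varphi(z_i)\le\sum_{i<n}\nu^*(\pi_i)+\frac{\log(1/\beta)}{\varepsilon}\qquad\text{for all }n\le N. \tag{12}$$

By (3), $E_\psi=90G^2/\varepsilon^2+1$. Since $1+\log(1/\beta)/\varepsilon\le G^2/\varepsilon^2$, inequalities (10) and (12) imply (11). $\blacksquare$

The sample size (6) contains neither the risk level, nor $\Gamma$, nor the dimensions of the parameter, state, or output.

**Remark 1 (Violation rate at all times).** Suppose that the constraint is measured and that a fallback law has zero risk for all $\theta$. As in conservative bandit algorithms [19], apply the fallback in cycle $i$ whenever one more violation would raise the total above $\alpha(i+1)$. Otherwise, apply a law with $\tilde\nu\le(1-\varepsilon)^3\alpha$. The violation rate then never exceeds $\alpha$. Evaluating (11) just before the last forced use of the fallback shows that, with probability at least $1-5\beta$, it is forced at most $\big(1+91G^2\varepsilon^{-2}(1-\varepsilon)^{-3}\big)/\alpha$ times.

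## 5. Optimal Control over All Feedback Laws

### 5.1 Majority Scenario Program

Let $\nu_\theta$ be the violation probability, and let $J_\theta$ be the expectation of a cost with values in $[0,1]$. Define $\tilde J$ as the median in the same way as $\tilde\nu$. In each cycle, we consider

$$\min_{\pi\text{ admissible}}\tilde J(\pi)\quad\text{s.t.}\quad\tilde\nu(\pi)\le\alpha . \tag{13}$$

Whenever (13) is feasible, a feasible law with objective within $\zeta\ge0$ of the infimum is applied, without further validation. Otherwise, any admissible law is applied.

As a benchmark, take admissible laws $\pi_i^\circ$ and numbers $J_i^\circ$, determined by $\mathbb D_i$, such that

$$\mu_i\big(\nu_\theta(\pi_i^\circ)\le\alpha\ \text{ and }\ J_\theta(\pi_i^\circ)\le J_i^\circ\big)\ge\tfrac34 . \tag{14}$$

This includes every robust design over a credible set of posterior mass at least $3/4$. The controller does not need to know the benchmark.

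**Theorem 2 (Safety and performance).** Let the hypotheses of Theorem 1 hold for the constraint and the cost, with moduli $\psi$ and $\psi_J$. Suppose that a benchmark (14) exists in every cycle. For every $\theta^*\in\Theta$, with probability at least $1-6\beta$, problem (13) is feasible in all cycles and

$$(1-\varepsilon)^2\sum_{i<N}\nu^*(\pi_i)\le\alpha N+E_\psi,\qquad(1-\varepsilon)^2\sum_{i<N}J_{\theta^*}(\pi_i)\le\sum_{i<N}J_i^\circ+\zeta N+E_{\psi_J}.$$

*Proof.* Each scenario misses the set in (14) with conditional probability at most $s=1/4+1/120$. By Chernoff's bound, at least half of them miss it with probability at most

$$\big(4s(1-s)\big)^{K/2}\le e^{-K/8}\le e^{-\varepsilon K/2}\le\beta/N. \tag{15}$$

Thus, with probability at least $1-\beta$, every $\pi_i^\circ$ is feasible and has $\tilde J(\pi_i^\circ)\le J_i^\circ$. The applied laws then satisfy $\tilde\nu(\pi_i)\le\alpha$ and $\tilde J(\pi_i)\le J_i^\circ+\zeta$. Apply (10) to both losses. The two applications share the event of Lemma 1, so they fail with probability at most $5\beta$ in total. $\blacksquare$

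### 5.2 Sharpness

The next two examples use measured constraints, exact samples, an empty initial dataset, and measurement noise uniform on $[0,1)$. Their noise-free outputs are integers and can therefore be read exactly.

**Proposition 1 (Too few scenarios).** Let $|\mathbb U|=M$, let $A^{1/K}\ge2e$, and set $N=\lfloor A^{1/K}/(2e)\rfloor$. There are an episodic system with $\Gamma\le\log(KA^{1/K})$, a parameter $\theta^*$, and a design rule with the following property. Each applied law has zero risk on all $K$ scenarios, yet with probability at least $1/2$ the constraint is violated in all $N$ cycles.

*Proof.* Let $\Theta$ have $n=\lfloor KA^{1/K}/e\rfloor$ elements and a uniform prior. Since $\binom nK\le(en/K)^K\le A$, we can assign a $K$-element set $\mathcal T(u)\subset\Theta$ to each input sequence $u$ so that every such set occurs. The state stores the inputs of the cycle. The last noise-free output is $\mathbf 1\{\theta\notin\mathcal T(u)\}$, the value one is a violation, and all earlier noise-free outputs are zero. The design rule picks a sequence whose set contains all scenarios.

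Consider the hypothetical run in which every cycle reports a violation. Its sets do not depend on $\theta^*$ and cover at most $NK\le n/2$ parameters. The actual run coincides with it whenever $\theta^*$ is not covered. By averaging, some $\theta^*$ is uncovered with probability at least $1/2$. $\blacksquare$

For $K=1$, the number of violations is exponential in $H$. More generally, if $K\le\log A/\log\log A$, then $N\to\infty$ as $A\to\infty$, while $G=O(\log N)$ for fixed $\beta$. So (11) fails, and the term $H\log M$ in (6) is necessary up to a logarithmic factor.

**Proposition 2 (The square is necessary).** For every $n\in\mathbb N$, there is a system with $\Gamma=(n+1)\log8$ and $N=n(n+3)/2$ such that, for all $K$ satisfying (6), with probability at least $1-\beta$ all certificates are zero while $\sum_{i<N}\nu^*(\pi_i)\ge\Gamma^2/70$.

*Proof.* Take $H=M=1$ and the uniform prior on the disjoint union of $\Theta_j=\{0,\dots,7\}^j$, $j=0,\dots,n$. This class has at most $8^{n+1}$ elements. Let $\theta^*$ be the single element of $\Theta_0$. The state consists of a clock and a symbol that is redrawn uniformly from $\{0,\dots,7\}$ at each step. Emitting the symbol $0$ is a violation.

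The system runs through phases $j=n,\dots,1$, where phase $j$ has $j+1$ cycles. In phase $j$, a parameter in $\Theta_j$ emits its own $j$ coordinates and then the symbol $8$. All other parameters emit the random symbol.

Under $\theta^*$, the set $\Theta_j$ is eliminated at the end of phase $j$. Before that, each observation removes seven eighths of its surviving members and multiplies the likelihood ratio of the others against $\theta^*$ by eight. Its posterior mass therefore stays equal to $8^j/\sum_{k=0}^j8^k\ge7/8$.

In every cycle of the phase, at least seven eighths of the survivors have zero risk. The zero-risk parameters thus have posterior mass at least $49/64>3/4$, and (15) shows that all certificates vanish with probability at least $1-\beta$. The true risk is always $1/8$, and $N/8\ge(n+1)^2/16\ge\Gamma^2/70$. $\blacksquare$

## 6. Event-Triggered Implementation

In an episodic system, such as a farm that runs successive cultivation cycles, the functions $L_\theta$ and $\ell_\theta$ are the same in every cycle. Since (9) holds for all laws at once, it remains valid while the scenarios are reused. In the spirit of event-triggered learning [15], Algorithm 1 calls the sampler only when the observed losses contradict the certificates.

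**Algorithm 1 (Event-triggered sampling).** Set $\tau=(2+\log(N/\beta))/\varepsilon$ and stop after $N$ cycles.

1. Draw $K$ scenarios from the current posterior and set $s=0$.
2. Choose any admissible law $\pi_i$, apply it, and observe $z_i$.
3. Add $(1-\varepsilon)^3\varphi(z_i)-\tilde\nu(\pi_i)$ to $s$.
4. If $s>\tau$, go to step 1. Otherwise, go to step 2.

**Theorem 3 (Total number of samples).** Let the system be episodic and the loss measured, and let Assumptions 1, 3, and 4 and (6) hold. For every $\theta^*\in\Theta$, with probability at least $1-6\beta$, Algorithm 1 draws at most $500G^2/\varepsilon$ scenario sets, and

$$(1-\varepsilon)^3\sum_{i<N}\varphi(z_i)\le\sum_{i<N}\tilde\nu(\pi_i)+\frac{500(\tau+1)G^2}{\varepsilon}.$$

*Proof.* Let block $j$ consist of the cycles that use the $j$th scenario set. Let $q$ and $D$ refer to the posterior $\mu_{i_j}$ at its start, and put $\Delta_j=\sum_i\int D\,d\pi_i$, with the sum taken over the block.

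*Step 1: a trigger implies a large deficit.* With probability at least $1-\beta$, inequality (9) holds for all scenario sets. With probability at least $1-\beta$, inequality (12) holds for sums starting at any cycle, with $\beta/N$ in place of $\beta$. On both events, the counter at the end of block $j$ satisfies

$$s\le\Delta_j+1+\log(N/\beta)/\varepsilon.$$

A trigger therefore implies $\varepsilon\Delta_j\ge1$.

*Step 2: a large deficit affects a fixed share of the posterior.* Define, with sums over the block,

$$S(\theta)=\sum_id_{\pi_i}(\theta^*,\theta),\qquad U(\theta)=\sum_i\int D\,\mathbf 1\{\ell_\theta\le q\}\,d\pi_i .$$

By (8) and (3), $S\ge\varepsilon U$. Moreover, $0\le U\le\Delta_j$, and $\int U\,d\mu_{i_j}\ge\gamma\Delta_j$ by (7). If $\varepsilon\Delta_j\ge1$, then $\min(1,S)\ge U/\Delta_j$. Hence

$$\int\min(1,S)\,d\mu_{i_j}\ge\gamma\,\mathbf 1\{\varepsilon\Delta_j\ge1\}. \tag{16}$$

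*Step 3: comparison with the block distance.* This is a standard estimate for Hellinger processes (cf. [16, Ch. V]), which we prove in the form needed. Fix $\theta$, let $Y=\sqrt{X_j(\theta)}$, and take expectations conditional on $\mathcal F_{i_j}$. The factor of $Y$ from cycle $i$ has conditional mean $1-d_{\pi_i}/2\le e^{-d_{\pi_i}/2}$. Optional stopping gives $\mathbb E^*[Ye^{S/2}]\le1$, and so

$$\mathbb E^*[YS]\le2-2\,\mathbb E^*Y=d_j(\theta).$$

Also $\mathbb E^*(1-Y)^2\le d_j(\theta)$, because $\mathbb E^*Y^2\le1$. From $1\le(1-Y)^2+2Y$ we obtain $\min(1,S)\le(1-Y)^2+2YS$. Therefore

$$\mathbb E^*\min(1,S(\theta))\le3d_j(\theta). \tag{17}$$

*Step 4: counting.* Let $P_j=\mathbb P^*(\varepsilon\Delta_j\ge1\mid\mathcal F_{i_j})$. By (16) and (17), $\gamma P_j\le3\int d_j\,d\mu_{i_j}$. Lemma 1 gives $\sum_jP_j\le270G^2/\varepsilon$ with probability at least $1-3\beta$.

The variable $\exp\sum_j\big(\mathbf 1\{\varepsilon\Delta_j\ge1\}-(e-1)P_j\big)$ has mean at most one. Outside a further event of probability $\beta$, Step 1 then bounds the number of scenario sets by

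$$1+270(e-1)G^2/\varepsilon+\log(1/\beta)\le500G^2/\varepsilon .$$

Each block ends with $s\le\tau+1$. Summing over the blocks proves the last claim. $\blacksquare$

## 7. Example: Nonlinear Systems with Gaussian Noise

We now consider

$$x_{t+1}=f_\theta(x_t,u_t)+v_t,\qquad y_t=g_\theta(x_t,u_t)+w_t, \tag{18}$$

with $v_t\sim\mathcal N(0,\Sigma_v)$ and $w_t\sim\mathcal N(0,\Sigma_w)$. Both covariances are known and positive definite. The dependence on the state is only required to be measurable.

### 7.1 Model and Prior

**Proposition 3 (Prior coverage).** Let $\Theta=[0,1]^{n_\theta}$, let the prior density be at least $p_{\min}>0$, and let the distribution of the initial state be independent of $\theta$. Suppose that, for all $x,u,\theta,\theta'$,

$$\big\|\Sigma_v^{-1/2}(f_\theta-f_{\theta'})(x,u)\big\|^2+\big\|\Sigma_w^{-1/2}(g_\theta-g_{\theta'})(x,u)\big\|^2\le\lambda^2\|\theta-\theta'\|_\infty^2 .$$

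Then Assumption 3 holds with $\Gamma=1+\log(1/p_{\min})+\frac{n_\theta}2\log(1+\lambda^2t_N)$.

*Proof.* Fix $\theta$, put $a=(1+\lambda^2t_N)^{-1/2}$, and let $\mathcal C=\{\theta'\in\Theta:\|\theta-\theta'\|_\infty\le a\}$. Then $\mu(\mathcal C)\ge p_{\min}a^{n_\theta}$.

For $\theta'\in\mathcal C$, consider the likelihood ratio of $\theta$ against $\theta'$ for states and outputs together. Under $\theta$, each one-step factor has conditional mean at most $e^{\lambda^2a^2}$, whatever the input. The full ratio thus has mean at most $e$. Marginalizing the states does not increase this mean, by joint convexity of $(b,c)\mapsto b^2/c$. Restricting the denominator of $R_i$ to $\mathcal C$ and applying Jensen's inequality gives

$$\mathbb E_\theta R_i(\theta)\le\frac1{\mu(\mathcal C)^2}\int_{\mathcal C}\mathbb E_\theta\Big[\frac{p(\mathbb D_i\mid\theta)}{p(\mathbb D_i\mid\theta')}\Big]\mu(d\theta')\le\frac e{\mu(\mathcal C)}.\qquad\blacksquare$$

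The proposition covers, for instance, a known and possibly unstable nominal model plus an unknown combination of bounded basis functions. For fixed $\varepsilon$, $\beta$, $\lambda$, and $p_{\min}$, the additive term in (11) and the number of sampler calls in Theorem 3 are both $O(n_\theta^2\log^2t_N)$.

### 7.2 Constraints on Latent States

The yield constraint in [1] concerns a state component that is observed only through noise. Such constraints satisfy Assumption 2 without any tightening. The exponent is set by the share of the process noise in the total noise.

**Proposition 4 (Linearly sensed states).** In (18), let $g_\theta(x,u)=Cx$ with known $C$, and let $a$ be a vector with $C^\top a\ne0$. Define

$$\sigma_v^2=a^\top C\Sigma_vC^\top a,\qquad\sigma_w^2=a^\top\Sigma_wa,\qquad\rho=\frac{\sigma_v^2}{\sigma_v^2+\sigma_w^2}.$$

Every convex combination of the losses $\mathbf 1\{a^\top Cx_t>b_t\}$, $1\le t\le H-1$, satisfies Assumption 2 with $\psi(\delta)=5\delta^{\rho/2}$.

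*Proof.* By convexity, it suffices to treat one time $t$ with threshold $b$. Let $z^-=(u_{0:t},y_{0:t-1})$. Let $L^-_\theta(z^-)$ be the density of $y_{0:t-1}$ for these inputs, and let $P_\theta(z^-)$ be the conditional probability of the violation. For any fixed output density $p_0$, the function

$$\ell_\theta(z)=L_\theta^-(z^-)\,P_\theta(z^-)\prod_{s\ge t}p_0(y_s)$$

is a loss density.

We use a truncated deconvolution kernel, as is standard in statistics [17]. For $\Omega\ge1/\sigma_v$, let

$$k(y)=\frac12+\frac1\pi\int_0^\Omega\frac{\sin(\omega(y-b))}{\omega}\,e^{\sigma_w^2\omega^2/2}\,d\omega ,$$

where $\pi$ in the prefactor is the usual constant. The sine integral is bounded by $1.86$, and $\int_0^\Omega(e^{c\omega^2}-1)\omega^{-1}d\omega\le(e^{c\Omega^2}-1)/2$ for $c\ge0$. Hence $|k|\le1.1\,e^{\sigma_w^2\Omega^2/2}$.

Given $z^-$ and $x_{t-1}$, the variables $a^\top Cx_t$ and $a^\top y_t$ are Gaussian with a common mean $\bar m$ and variances $\sigma_v^2$ and $\sigma_v^2+\sigma_w^2$. By Fourier inversion, the violation probability is

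$$\frac12+\frac1\pi\int_0^\infty\frac{\sin(\omega(\bar m-b))}{\omega}\,e^{-\sigma_v^2\omega^2/2}\,d\omega .$$

The conditional mean of $k(a^\top y_t)$ is the same expression with upper limit $\Omega$. The two differ by at most $e^{-\sigma_v^2\Omega^2/2}$, and this persists after averaging over $x_{t-1}$.

Write $\delta=d_\pi(\theta,\theta')$. Using this approximation for both parameters, together with $\int|L_\theta-L_{\theta'}|\,d\pi\le2\sqrt\delta$, we obtain

$$\int|\ell_\theta-\ell_{\theta'}|\,d\pi\le2e^{-\sigma_v^2\Omega^2/2}+2.2\,e^{\sigma_w^2\Omega^2/2}\sqrt\delta .$$

If $0<\delta^{\rho/2}\le e^{-1/2}$, choose $\Omega$ with $e^{-(\sigma_v^2+\sigma_w^2)\Omega^2/2}=\sqrt\delta$. Then $\Omega\ge1/\sigma_v$, and the bound equals $4.2\,\delta^{\rho/2}$. For $\delta=0$, let $\Omega\to\infty$. In the remaining case $\psi(\delta)\ge1$, and the claim is trivial. $\blacksquare$

Under the hypotheses of Propositions 3 and 4, the error in Theorem 1 is $E_\psi=O(\varepsilon^{-1}N^{1-\rho/2}G^{\rho})$. It is sublinear in $N$, even if the parameter and the unsensed states are never identified.

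## 8. Conclusion

This article shows that a majority of logarithmically many approximate posterior samples supports the design of unrestricted output-feedback laws. Under finite input resolution and prior coverage, the resulting certificates hold cumulatively for every plant in the model class. The additive error is $O((\Gamma+\log N)^2)$ for measured losses and is governed by a modulus of continuity for latent ones. For episodic systems with measured losses, the same order bounds the number of sampler calls over the whole operation.

The constants have not been optimized, and the bounds are informative only for long operation. Open questions include whether the exponent in Proposition 4 is optimal and under which conditions on the memory of the system scenarios can be reused without resets.

## References

[1] R. Lefringhausen, A. Daniels, M. Fink, and S. Hirche. A Bayesian framework for safe optimal control of unknown systems from input–output data. arXiv:2611.03466, 2026.

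[2] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72(3), 2010.

[3] G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Autom. Control*, 51(5), 2006.

[4] M. C. Campi, S. Garatti, and F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Trans. Autom. Control*, 63(12), 2018.

[5] G. Schildbach, L. Fagiano, C. Frei, and M. Morari. The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations. *Automatica*, 50(12), 2014.

[6] Y. Luo, Y. Pu, J. H. Manton, and J. Zhu. PAC-Bayesian controller learning for nonlinear systems with unknown dynamics. arXiv:2611.36742, 2026.

[7] A. Tamar, D. Soudry, and E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. In *AAAI*, 2022.

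[8] Z. Rimon, A. Tamar, and G. Adler. Meta reinforcement learning with finite training tasks – a density estimation approach. In *NeurIPS*, 2022.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2, 1988.

[10] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52(3), 1996.

[11] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

[12] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[13] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 63(4), 2001.

[14] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Stat.*, 34(5), 2006.

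[15] F. Solowjow and S. Trimpe. Event-triggered learning. *Automatica*, 117, 2020.

[16] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

[17] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Stat.*, 19(3), 1991.

[18] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.

[19] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.
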